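# Certified Interaction Screening: Knowing That an Ising Model Has Been Learned Takes $p$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction screening recovers a bounded-degree Ising model on $p$ spins from $O(\ln p)$ samples without being told the degree or the maximum coupling intensity. We ask whether a learner lacking this information can also tell when its answer is right. We prove that, with vanishing error probability, this takes $(1+o(1))p$ samples in the worst case, for every fixed degree and intensity. For the lower bound we construct models on the complete graph, with all couplings strong, that imitate any given sparse high-temperature model up to this sample size. For the upper bound we add three tests to the interaction screening estimator. They are valid for all Ising models, and they succeed on bounded-degree models at every temperature.

## 1 Introduction

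Guarantees for learning Ising models are conditional. They say that if the maximum degree is $d$ and the maximum coupling intensity is $\beta$, then $f(\beta,d)\ln p$ samples suffice. Bresler [2] obtained such a guarantee in nearly quadratic time, with an algorithm that takes $\beta$ and $d$ as input. Vuffray, Misra, Lokhov and Chertkov [1] introduced the Regularized Interaction Screening Estimator (RISE), for which $f$ is singly exponential, as it must be [3]. They also stress that RISE can be run without knowing $\beta$ or $d$. Several later algorithms [4, 5] again take a bound on the total coupling at a node as input.

The unknown parameters nevertheless enter RISE through the sample size. A user who does not know them does not know when to stop collecting data. In practice one looks for a gap in the histogram of estimated couplings [6]. One might hope to turn such a diagnostic into a rule that is rarely wrong on any model and that stops after $f(\beta,d)\ln p$ samples on a sparse one.

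The usual lower bounds do not exclude this. The exponential bounds of [3, 7] compare strongly coupled models with one another, and on those a rule may simply keep sampling. The linear bound for uniformity testing in [8] uses couplings that vanish as $p$ grows, which are irrelevant at a fixed resolution.

The closest earlier work is that of Neykov and Liu [9]. They show that an antiferromagnetic Curie–Weiss clique is hard to detect when hidden among independent spins. The idea of hiding strong couplings in a negative rank-one term comes from there, and from negatively spiked Gaussian models [10, 11]. For linear regression, Nickl and van de Geer [12] show that honest confidence sets cannot fully adapt to sparsity. Their design is assumed to be well conditioned, and their separation rate $p^{1/4}/\sqrt n$ is already small for $n\gg\sqrt p$. In an Ising model the design is generated by the unknown couplings, so its conditioning cannot be assumed.

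In this paper we determine the cost of a reliable stopping rule, including the leading constant. It is $(1+o(1))p$ samples. The lower bound holds at each individual high-temperature model, even the empty graph. The upper bound needs no correlation decay, and its leading term involves neither $\beta$ nor $d$.

Section 2 defines the problem and states three theorems. Section 3 develops the lemmas and ends with the proofs of the theorems. Section 4 discusses what remains open.

## 2 Main Results

A zero-field Ising model on $p$ spins is a distribution
$$\mu_\theta(\sigma)\propto\exp\Big(\sum_{i<j}\theta_{ij}\sigma_i\sigma_j\Big),\qquad \sigma\in\{-1,+1\}^p .$$
Its edges are the pairs with $\theta_{ij}\ne0$. Its minimum and maximum intensities are the extreme values of $|\theta_{ij}|$ over the edges; the empty graph meets any requirement on them. We write $\theta_u\in\mathbb R^{p-1}$ for the couplings at node $u$. The class $\mathcal I(\beta,d)$ consists of the models with maximum intensity at most $\beta$ and maximum degree at most $d$.

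### 2.1 Honest Learning of Ising Models

A *procedure* reads i.i.d. samples one at a time and may be randomized. It either stops at a time $\tau$ and answers, or never answers, in which case $\tau=\infty$. Over a given class of models, it is *$\epsilon$-honest for the graph* if every model in the class, with edge set $E$, satisfies
$$\mathbb P\big[\tau<\infty,\ \widehat E\ne E\big]\le\epsilon .$$
It is *$\epsilon$-honest at radius $r$* if every model $\theta$ in the class satisfies
$$\mathbb P\big[\tau<\infty,\ \max_u\|\widehat\theta_u-\theta_u\|_2>r\big]\le\epsilon .$$
These are the two error criteria of [1]. We show that honest procedures are slow on every model with the following property.

**Condition 1.** There is $A\ge1$ such that every function with $f(-\sigma)=f(\sigma)$ satisfies
$$\operatorname{Var}f\le A\sum_i\mathbb E\big(f(\sigma)-f(\sigma^i)\big)^2,$$
where $\sigma^i$ is $\sigma$ with spin $i$ flipped.

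This follows from a spectral gap of the Glauber dynamics. It holds with $A=1$ for the empty graph. By the standard contraction argument [13, Chs. 13 and 15], it holds with $A=(1-d\tanh\beta)^{-1}$ throughout $\mathcal I(\beta,d)$ when $d\tanh\beta<1$.

**Theorem 1 (Lower Bound on Honest Stopping).** *Fix $\alpha,\beta,d,A,r>0$ and $\eta\in(0,1)$. There is $K$ such that the following holds for all large $p$. Let $\theta^*\in\mathcal I(\beta,d)$ satisfy Condition 1, let $\epsilon\le1/2$, and suppose that either*

*(a) the procedure is $\epsilon$-honest for the graph over all models of minimum intensity at least $\alpha$, and $\theta^*$ is such a model; or*

*(b) the procedure is $\epsilon$-honest at radius $r$ over all models of maximum intensity at most $\beta+1$.*

*Then, for $1\le n\le(1-\eta)p$,*
$$\mathbb P_{\theta^*}[\tau\le n]\le\epsilon+\min\left\{\frac{K}{\ln\frac1{\epsilon+K/p}},\ \ \epsilon+K\sqrt{\frac np}\right\}.$$

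Thus, if $\epsilon\to0$, the procedure reads more than $(1-\eta)p$ samples with probability tending to one. For fixed $\epsilon<1/2$ it still reads $\Omega(p)$ samples in expectation. Part (b) shows that a known bound on the couplings does not help in producing error bars.

The proof also shows that a gap in the histogram is no certificate. For $\ln p\ll n\ll p$, there are complete graphs with all intensities at least $p$ on which RISE returns an accurate copy of a sparse model.

### 2.2 Certified Interaction Screening Estimator

Fix a node $u$ and write $x$ for the vector of the other spins. On $n$ samples, the objective and the estimator of [1] are
$$\mathcal S(\theta_u)=\frac1n\sum_{k=1}^n e^{-\sigma_u^{(k)}\,\theta_u\cdot x^{(k)}},\qquad \widehat\theta_u\in\operatorname{argmin}\ \mathcal S(\theta_u)+\lambda\|\theta_u\|_1 .$$
We always take $\lambda=4\sqrt{\ln(3p^4)/n}$. Put
$$m=\big\lceil p/\sqrt{\ln p}\,\big\rceil,\qquad N=p+m,\qquad \zeta=p^{-1/50},\qquad L=p^{1/200}.$$

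*Certified-RISE* reads three batches $B_0,B_1,B_2$ of $m$ samples and one batch $B_3$ of $N$ samples. From $B_0$ it computes, at each node, the estimate $\widehat\theta_u$ and the matrix
$$R_u=I+\frac1{m\sqrt p}\sum_{k\in B_0}x^{(k)}x^{(k)\top}.$$
Let $\mathcal S_1$ and $\mathcal S_2$ be the objectives built from $B_1$ and $B_2$. The procedure performs three tests.

- **(T1)** $\|\widehat\theta_u\|_1\le\ln L$ for all $u$.
- **(T2)** $T_u:=\nabla\mathcal S_1(\widehat\theta_u)^\top R_u^{-1}\,\nabla\mathcal S_2(\widehat\theta_u)\le p^{-1/5}$ for all $u$.
- **(T3)** $\frac1N\sum_{k\in B_3}|w\cdot\sigma^{(k)}|\ge\zeta\|w\|_2$ for all $w\in\mathbb R^p$.

If all three pass, it returns the vectors $\widehat\theta_u$ and the edge set $\{i<j:|\widehat\theta_{ij}|>\zeta\}$. Otherwise it gives no answer. It takes no parameter of the model as input.

**Theorem 2 (Optimality of Certified-RISE).** *For $p$ above an absolute constant, Certified-RISE is $1/p$-honest at radius $\zeta$ over all Ising models. It is therefore $1/p$-honest for the graph over all models of minimum intensity greater than $2\zeta$. For fixed $\beta,d$ and large $p$, on every model in $\mathcal I(\beta,d)$ it answers with probability at least $1-1/p$, using*
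$$p+4\big\lceil p/\sqrt{\ln p}\,\big\rceil=(1+o(1))\,p\quad\text{samples}.$$

Every class $\mathcal I(\beta,d)$ contains the empty graph, so Theorems 1 and 2 match for all $\beta$ and $d$.

Test (T3) is a non-convex problem, and we do not claim that it can be solved efficiently. Our last result gives polynomial time at the cost of a constant factor in the sample size. It also quantifies the value of a loose bound on the degree. It applies the split likelihood ratio of Wasserman, Ramdas and Balakrishnan [14] to RISE.

**Theorem 3 (Stopping with a Degree Bound).** *Given $\alpha>0$ and $1\le D\le p-1$, there is a procedure that is $1/p$-honest for the graph over all models of degree at most $D$ and minimum intensity at least $\alpha$. On any such model in $\mathcal I(\beta,d)$, for large $p$, it stops within*
$$K(\alpha,\beta,d)\,D\ln(ep/D)$$
*samples with probability at least $1-1/p$. For $D=p-1$, which places no restriction on the degree, it runs in time polynomial in $p$ and in the number of samples read.*

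Applying Theorem 1 to $D+1$ spins, with the others isolated, shows that $(1-o(1))D$ samples are necessary here as $D\to\infty$.

## 3 Analysis

Both sides of the threshold come from thin slabs. Fewer than $p$ samples always lie in a hyperplane, and we show that strong couplings could have put them there. Conversely, we show that a wrong estimate can pass (T1) and (T2) only if the true distribution concentrates near a hyperplane. Slightly more than $p$ samples rule this out.

Below, $K$ and $c$ are positive constants that depend only on the fixed parameters and may change between lines. We take $p$ large and write $\|\cdot\|$ for the Euclidean norm. Standard concentration inequalities are used in the forms given in [15]. From [1] we need two facts.

**Proposition 1 ([1]).** *Let $\theta^*\in\mathcal I(\beta,d)$.*

*(i) The matrix $H=\mathbb E[\sigma\sigma^\top]$ satisfies $H\succeq\kappa I$, where $\kappa=e^{-2\beta d}/(d+1)$.*

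*(ii) On $n\ge K\ln p$ samples, RISE satisfies $\max_u\|\widehat\theta_u-\theta_u^*\|_1\le K\sqrt{\ln p/n}$ with probability at least $1-p^{-2}$.*

Part (i) is Lemma 7 of [1], applied after adding an isolated spin. Part (ii) is Theorem 1 of [1] with $\epsilon_1=p^{-3}$, combined with the inequality $\|\Delta\|_1\le4\sqrt d\,\|\Delta\|$ that the error satisfies on the same event.

### 3.1 Dense Impostors

In this subsection $\theta^*\in\mathcal I(\beta,d)$ satisfies Condition 1, $n\le(1-\eta)p$, and $\mathbb E$ refers to $\mu=\mu_{\theta^*}$. For $v\in\mathbb R^p$ set $\theta^v_{ij}=\theta^*_{ij}-v_iv_j$. Since $\sigma_i^2=1$,
$$\mu_{\theta^v}(\sigma)=\frac{\mu(\sigma)\,e^{-(v\cdot\sigma)^2/2}}{Z(v)},\qquad Z(v)=\mathbb E\,e^{-(v\cdot\sigma)^2/2}.$$
We draw $v$ from the prior $\pi_s$ with density proportional to $Z(v)^n e^{-\|v\|^2/(2s)}$. In the spirit of quiet planting [16], the factor $Z(v)^n$ is chosen to cancel the partition functions.

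Let $X$ be the $n\times p$ matrix of samples. Let $P$ be its law under $\theta^*$, and $Q$ its law under $\theta^v$ with $v\sim\pi_s$. In the second case $(v,X)$ has density proportional to $P(X)\,e^{-\|v\|^2/(2s)-\|Xv\|^2/2}$. Gaussian integration gives the exact formulas
$$\frac{Q(X)}{P(X)}=\frac{e^{F(X)}}{\mathbb E\,e^F},\qquad F(X)=-\tfrac12\ln\det(I+sX^\top X),\tag{1}$$
$$v\mid X\ \sim\ \mathcal N\big(0,\ s(I+sX^\top X)^{-1}\big).\tag{2}$$
We must therefore show that a log-determinant has bounded fluctuations. We start with a single sample, using an iteration from [17].

**Lemma 1.** *Let $0\preceq M\preceq I$ with $\operatorname{tr}M\ge\eta p$. Put $q=\sigma^\top M\sigma$ and $\bar q=\mathbb Eq$. Then*
$$\kappa\eta p\le\bar q\le p,\qquad \operatorname{Var}q\le Kp,\qquad \mu[q<\bar q/2]\le6e^{-c\sqrt p}.$$

*Proof.* The first claim follows from $\bar q=\operatorname{tr}(MH)$ and Proposition 1(i).

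Let $M_0$ be $M$ with its diagonal removed, so that $\|M_0\|_{\rm op}\le1$. We have $q(\sigma)-q(\sigma^i)=4\sigma_i(M_0\sigma)_i$. Hence the even function $f=(q-\bar q)/\sqrt p$ satisfies $\sum_i(f(\sigma)-f(\sigma^i))^2\le16$.

Let $\psi(t)=\mathbb Ee^{tf}$ and $|t|\le t_0:=1/(7\sqrt A)$. Condition 1, applied to $e^{tf/2}$, gives
$$\psi(t)-\psi(t/2)^2\le4At^2e^{4|t|}\psi(t)\le8At^2\psi(t).$$
Thus $\ln\psi(t)\le16At^2+2\ln\psi(t/2)$. Iterating and using $\mathbb Ef=0$ yields $\ln\psi(t)\le32At^2\le1$. So $\mathbb Ee^{t_0|f|}\le6$, which implies the other two claims. ∎

**Lemma 2.** *For all $0<s\le p^6$, we have $\mathrm{KL}(P\|Q)\le Kn/p$.*

*Proof.* Fix all rows of $X$ except one, call that row $\sigma$, and let $X'$ consist of the others. The matrix $M=(I+sX'^\top X')^{-1}$ is the identity on $\ker X'$, so Lemma 1 applies to it. By the rank-one determinant formula, $F$ equals a constant plus
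$$g(\sigma)=\tfrac12\ln\frac{1+s\bar q}{1+sq(\sigma)}.$$
Where $q\ge\bar q/2$, we have $|g|\le|q-\bar q|/\bar q$ and $e^g\le\sqrt2$. Elsewhere $1\le e^g\le\sqrt{1+sp}$. Writing $g_+=\max(g,0)$, Lemma 1 gives
$$\mathbb E\big[g^2e^{g_+}\big]\le\frac{\sqrt2\operatorname{Var}q}{\bar q^2}+6e^{-c\sqrt p}\sqrt{1+sp}\,\ln^2(1+sp)\le\frac Kp .$$

Let $\operatorname{Ent}Y=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY$ and $t\in(0,1]$. Convexity in $q$ gives $\mathbb Ee^{tg}\ge1$. Since $ye^y-e^y+1\le y^2e^{y_+}/2$,
$$\operatorname{Ent}e^{tg}\le\mathbb E\big[tg\,e^{tg}-e^{tg}+1\big]\le\frac{Kt^2}p\,\mathbb Ee^{tg}.$$
The inequality between the outer terms is unchanged when a constant is added to $g$. Subadditivity of entropy over the $n$ independent rows therefore gives $\operatorname{Ent}e^{tF}\le(Knt^2/p)\,\mathbb Ee^{tF}$. Equivalently,
$$\frac d{dt}\Big(\frac1t\ln\mathbb Ee^{tF}\Big)\le\frac{Kn}p .$$
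Integrating over $(0,1]$ bounds $\ln\mathbb Ee^F-\mathbb EF$, which equals $\mathrm{KL}(P\|Q)$ by (1). ∎

It remains to check that the impostors are far from $\theta^*$.

**Lemma 3.** *Each of the following holds with $\pi_s$-probability at least $1-K/p$.*

*(a) For $s=p^6$, every pair $i\ne j$ has $|\theta^v_{ij}|\ge p$.*

*(b) For $s=p^{-1/4}$, the model $\theta^v$ has maximum intensity at most $\beta+1$, and $\max_u\|\theta_u^v-\theta^*_u\|^2\ge\eta^2\sqrt p/8$.*

*Proof.* Generate $v$ by drawing $X\sim Q$ and then using (2). The conditional covariance of $v$ lies between $s\Pi$ and $sI$, where $\Pi$ is the orthogonal projector onto $\ker X$.

(a) Let $X_{-i}$ be $X$ without its $i$th column $a_i$. Let $\rho_{ik}$ be the distance from row $k$ of $X_{-i}$ to the span of its other rows. Then $\rho_{ik}^2=\sigma^{(k)\top}M\sigma^{(k)}$, where $M$ projects onto the orthogonal complement of $e_i$ and the other rows of $X$. This projector has rank at least $\eta p$.

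Under $Q$, given the other rows, row $k$ has density $e^g/\mathbb Ee^g\le\sqrt{1+sp}$ with respect to $\mu$. By Lemma 1 and a union bound, $\rho_{ik}^2\ge\kappa\eta p/2$ for all $i,k$, except with probability $6p^2\sqrt{1+sp}\,e^{-c\sqrt p}$.

On this event each $X_{-i}$ has independent rows, and the Schur complement formula gives
$$\operatorname{tr}(X_{-i}X_{-i}^\top)^{-1}=\sum_k\rho_{ik}^{-2}\le K .$$
The minimum-norm solution of $X_{-i}y=-a_i$ thus has $\|y\|^2\le Kn$. Inserting a $1$ at position $i$ of $y$ produces a vector in $\ker X$, so $\Pi_{ii}\ge1/(1+\|y\|^2)\ge c/p$.

Given such an $X$, each $v_i$ is Gaussian with variance at least $cp^5$. Hence $|v_i|<\sqrt{2p}$ has probability at most $K/p^2$. After a union bound, $|\theta_{ij}^v|\ge2p-\beta\ge p$ for all $i\ne j$.

(b) Gaussian and chi-square tail bounds give $\max_iv_i^2\le6s\ln p\le1$ and $\|v\|^2\ge s\eta p/2$, except with probability $K/p$. The first inequality bounds the intensity. For the node $u$ maximizing $|v_u|$,
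$$\|\theta^v_u-\theta^*_u\|^2=v_u^2\big(\|v\|^2-v_u^2\big)\ge\frac{\|v\|^4}{2p}\ge\frac{\eta^2\sqrt p}8.\qquad∎$$

### 3.2 Concentration of the Screened Gradient

In this subsection $\theta^*$ is an *arbitrary* Ising model, and all constants are absolute. The matrix $H$ may then have eigenvalues of order $p$. The role of $R_u$ is to damp them to order $\sqrt p$.

**Lemma 4.** *Let $H_u=\mathbb E[xx^\top]$ and $\bar R_u=I+H_u/\sqrt p$. With probability at least $1-p^{-2}$,*
$$\tfrac12\bar R_u\preceq R_u\preceq2\bar R_u\quad\text{for all }u.\tag{3}$$

*Proof.* The matrix Chernoff bound [18] concerns $m$ i.i.d. matrices of size $p$ that lie between $0$ and $bI$ and have mean $I$. It states that their average lies between $I/2$ and $2I$, except with probability $2pe^{-m/(8b)}$. Apply it to $\bar R^{-1/2}(I+\sigma\sigma^\top/\sqrt p)\bar R^{-1/2}$, with $\bar R=I+H/\sqrt p$ and $b=1+\sqrt p$. Undoing the conjugation and passing to principal submatrices gives (3). ∎

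For the next two lemmas, fix $u$ and condition on a batch $B_0$ satisfying (3) and (T1). For a fresh sample define
$$\Delta=\theta_u^*-\widehat\theta_u,\qquad z=\Delta\cdot x,\qquad Y=\sigma_u\,e^{-\sigma_u\widehat\theta_u\cdot x}\,R_u^{-1/2}x,\qquad y=\mathbb EY .$$
By (3) we have $H_u\preceq2\sqrt p\,R_u$. Since $|z|\le\sqrt p\,\|\Delta\|$, we also have
$$\Delta^\top R_u\Delta\le2\big(\|\Delta\|^2+\mathbb Ez^2/\sqrt p\big)\le2\big(\|\Delta\|+\mathbb E|z|\big)^2.\tag{4}$$

The next lemma is where screening enters. Its bounds involve no assumption on the true couplings.

**Lemma 5.** *We have*
$$\mathbb E[z\tanh z]\le\sqrt2\,L\,\|y\|\big(\|\Delta\|+\mathbb E|z|\big),\qquad \|y\|\le\sqrt2\,p^{1/4}\sinh\|\Delta\|_1 .$$

*Proof.* Write $\widehat h=\widehat\theta_u\cdot x$. The true local field at $u$ is $\widehat h+z$, so summing over $\sigma_u$ gives
$$y=\mathbb E\left[\frac{\sinh z}{\cosh(\widehat h+z)}\,R_u^{-1/2}x\right].$$
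By (T1), $\cosh(\widehat h+z)\le L\cosh z$. Hence $\langle R_u^{1/2}\Delta,y\rangle\ge L^{-1}\mathbb E[z\tanh z]$. The first bound follows from Cauchy–Schwarz and (4).

For the second bound, the fraction above has modulus at most $\sinh\|\Delta\|_1$. Moreover $\mathbb E(w^\top R_u^{-1/2}x)^2\le2\sqrt p$ for every unit vector $w$. ∎

The statistic $T_u$ estimates $\|y\|^2$ without bias, like the quadratic statistics used for regression in [12, 19].

**Lemma 6.** *With conditional probability at least $1-5p^{-3}$,*
$$\big|T_u-\|y\|^2\big|\le p^{-0.23}\,(1+\|y\|).$$

*Proof.* Let $\bar Y_1$ and $\bar Y_2$ be the averages of $Y$ over $B_1$ and $B_2$. Then $T_u=\langle\bar Y_1,\bar Y_2\rangle$, and
$$T_u-\|y\|^2=\langle y,\bar Y_1-y\rangle+\langle\bar Y_1,\bar Y_2-y\rangle .$$
We have $\|Y\|\le L\sqrt p$ and $\mathbb E[YY^\top]\preceq2L^2\sqrt p\,I$. For fixed $w$, Bernstein's inequality gives, except with probability $2p^{-3}$,
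$$|\langle w,\bar Y_j-y\rangle|\le KL\|w\|\left(\sqrt{\frac{\sqrt p\ln p}m}+\frac{\sqrt p\ln p}m\right)\le Lp^{-1/4}\ln p\;\|w\|.$$
Apply this to $B_1$ with $w=y$. Apply it to $B_2$ with $w=\bar Y_1$, conditionally on $B_1$.

Finally, $\mathbb E\|\bar Y_1-y\|\le L\sqrt{p/m}$. The bounded differences inequality then gives $\|\bar Y_1-y\|\le KL\sqrt{p\ln p/m}\le L\ln p$, except with probability $p^{-3}$. The total error is at most $Lp^{-1/4}\ln p\,(2\|y\|+L\ln p)$, and $L^2p^{-1/4}=p^{-0.24}$. ∎

### 3.3 Absence of Thin Slabs

We now return to $\theta^*\in\mathcal I(\beta,d)$, without assuming Condition 1.

**Lemma 7.** *(a) There is $c_1=c_1(\beta,d)\in(0,1)$ such that $\mathbb P[\,|w\cdot\sigma|\ge c_1\|w\|\,]\ge c_1$ for all $w$.*

*(b) Fix $\rho>0$. If at least $\rho p$ coordinates of $w$ have modulus at least $\rho/\sqrt p$, then $\mathbb P[\,|w\cdot\sigma|\le t\,]\le K(\beta,d,\rho)\,t$ for all $t\ge p^{-1/2}$.*

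*Proof.* Partition the nodes into $d+1$ independent sets, and let $J$ be one of them. Given the spins outside $J$, the spins in $J$ are independent. Each takes either value with probability at least $\nu/2$, where $\nu=1-\tanh(\beta d)$.

We may therefore generate them by declaring each node of $J$ *free* independently with probability $\nu$. Free nodes receive fair signs, and the others are drawn from their residual laws. Given the free set $U$ and all spins outside it, $w\cdot\sigma$ is a constant plus a Rademacher sum $S=\sum_{i\in U}w_i\sigma_i$.

(a) Choose $J$ with $\|w_J\|^2\ge\|w\|^2/(d+1)$. The variable $\|w_U\|^2$ lies in $[0,\|w_J\|^2]$ and has mean $\nu\|w_J\|^2$. It is thus at least $\nu\|w_J\|^2/2$ with probability at least $\nu/2$. The Paley–Zygmund inequality gives $S^2\ge\|w_U\|^2/2$ with probability at least $1/12$. By the symmetry of $S$, the event $|w\cdot\sigma|\ge\|w_U\|/\sqrt2$ has conditional probability at least $1/24$.

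(b) Choose $J$ containing at least $\rho p/(d+1)$ of the large coordinates. Except with probability $e^{-cp}$, the number $j$ of free ones among them is at least $cp$. By Erdős's Littlewood–Offord theorem [20], $S$ then falls in any given open interval of length $2\rho/\sqrt p$ with probability at most $j^{-1/2}$. Covering an interval of length $2t$ gives the bound $(t\sqrt p/\rho+2)(cp)^{-1/2}+e^{-cp}\le Kt$. ∎

For independent signs, bounds like the next one are known [21]. We follow the usual division into spread and concentrated vectors [22]. Our sample matrix can have operator norm of order $p$, so we discretize by random rounding, as in [23].

**Lemma 8.** *Test (T3) passes with probability at least $1-e^{-cp}$.*

*Proof.* Write $|w|_B=\frac1N\sum_{k\in B_3}|w\cdot\sigma^{(k)}|$. Suppose that some unit vector has $|w|_B<\zeta$.

For $\delta\le1/2$, round each coordinate of $w$, independently and without bias, to one of the two adjacent points of $(\delta/\sqrt p)\mathbb Z$. The result $w'$ always satisfies $\|w'-w\|\le\delta$. For each fixed $\sigma$, the variable $(w'-w)\cdot\sigma$ is centered with variance at most $\delta^2/4$. So $|w'-w|_B$ has mean at most $\delta/2$ over the rounding.

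Call $w$ *spread* if at least $\rho p$ of its coordinates have modulus at least $2\rho/\sqrt p$. The small constant $\rho$ is chosen in the first case below.

*Case 1: $w$ is not spread.* Take $\delta=c_1^2/8$ and $\rho\le\delta/2$. The support of $w'$ has expected size at most $\rho p+2\rho p/\delta\le3\rho p/\delta$. By Markov's inequality, some rounding has support size at most $j=\lceil9\rho p/\delta\rceil$ and satisfies $|w'|_B<\zeta+3\delta/2\le c_1^2/4$.

Since $1/2\le\|w'\|\le2$, the integer vector $\sqrt p\,w'/\delta$ has $\ell_1$-norm at most $2p/\delta$. The number of candidates for $w'$ is therefore at most
$$\binom pj\,2^j\binom{\lfloor2p/\delta\rfloor+j}{j}\le e^{c_1p/16},$$
once $\rho$ is small enough in terms of $c_1$.

Fix a candidate. By Lemma 7(a) and the Chernoff bound, at least $c_1N/2$ samples have $|w'\cdot\sigma|\ge c_1/2$, except with probability $e^{-c_1N/8}$. This gives $|w'|_B\ge c_1^2/4$. Case 1 thus has probability at most $e^{-c_1p/16}$.

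*Case 2: $w$ is spread.* Take $\delta=\zeta$, which is at most $\rho$ for large $p$. Some rounding has $|w'|_B\le2\zeta$. It also has $\|w'\|\le2$ and satisfies the hypothesis of Lemma 7(b). Comparing the volume of a grid cell with that of a ball of radius $3$ shows that there are at most $(13/\zeta)^p$ candidates.

For each candidate, Lemma 7(b) gives
$$\mathbb Ee^{-|w'\cdot\sigma|/\zeta}\le\sum_{i\ge0}e^{-i}K(i+1)\zeta\le K\zeta .$$
By independence of the samples and Markov's inequality, $\mathbb P[|w'|_B\le2\zeta]\le(e^2K\zeta)^N$. Case 2 thus has probability at most
$$(13/\zeta)^p(e^2K\zeta)^{p+m}\le e^{Kp}\zeta^m\le\exp\big(Kp-p\sqrt{\ln p}/50\big).\qquad∎$$

The temperature affects only the factor $e^{Kp}$, which the $m=o(p)$ extra samples overcome. This is why the threshold does not depend on $\beta$ or $d$.

### 3.4 Proof of the Main Theorems

*Proof of Theorem 1 (Lower Bound on Honest Stopping).* In case (a) take $s=p^6$, and in case (b) take $s=p^{-1/4}$. Let $G$ be the event that the procedure stops by time $n$ with an answer that is correct for $\theta^*$. Honesty at $\theta^*$ gives $P[\tau\le n]\le P[G]+\epsilon$.

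By Lemma 3, except with prior probability $K/p$, the model $\theta^v$ lies in the class over which the procedure is honest, and no answer is correct for both $\theta^v$ and $\theta^*$. Hence $Q[G]\le\epsilon+K/p$.

The event $G$ depends only on the first $n$ samples and on independent randomness. The data processing inequality and Pinsker's inequality give
$$P[G]\ln\frac1{Q[G]}\le\mathrm{KL}(P\|Q)+\ln2,\qquad P[G]\le Q[G]+\sqrt{\mathrm{KL}(P\|Q)/2}.$$
Lemma 2 now yields both bounds. ∎

*Proof of Theorem 2 (Optimality of Certified-RISE).* We first prove honesty, so let $\theta^*$ be arbitrary. Condition on a batch $B_0$ that satisfies (3) and (T1), and for which some node $u$ has $\|\Delta\|>\zeta$.

Suppose that the event of Lemma 6 occurs and (T2) passes. Then $\|y\|^2\le p^{-1/5}+p^{-0.23}(1+\|y\|)$, which forces $\|y\|\le2p^{-1/10}$. The vector $y$ is determined by $B_0$. Hence either (T2) fails with probability at least $1-5p^{-3}$, or $\|y\|\le2a^2$, where $a=p^{-1/20}$.

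Consider the second case. Every real $z$ satisfies $z\tanh z\ge\frac a2(|z|-a)$, so Lemma 5 gives
$$\mathbb E|z|\le a+6La\big(\|\Delta\|+\mathbb E|z|\big).$$
Since $6La\le1/2$ and $\|\Delta\|>\zeta$,
$$\frac{\mathbb E|z|}{\|\Delta\|}\le\frac{2a}\zeta+12La=2p^{-0.03}+12p^{-0.045}\le\frac\zeta2 .$$
Let $w$ be $\Delta/\|\Delta\|$ with a zero inserted at position $u$. It is independent of $B_3$, and $|w\cdot\sigma|$ lies in $[0,\sqrt p]$ with mean at most $\zeta/2$. By the Chernoff bound, $w$ violates (T3) except with probability $e^{-N\zeta/(6\sqrt p)}$.

Including the failure of (3), a wrong answer has probability at most $p^{-2}+5p^{-3}+e^{-N\zeta/(6\sqrt p)}\le1/p$. If all errors are at most $\zeta$ and all intensities exceed $2\zeta$, thresholding at $\zeta$ returns the true graph.

Now let $\theta^*\in\mathcal I(\beta,d)$. Proposition 1(ii) gives $\|\Delta\|_1\le K\sqrt{\ln p/m}$ at every node. Then $\|\widehat\theta_u\|_1\le\beta d+o(1)$, so (T1) passes. On the event (3), Lemma 5 gives $\|y\|\le p^{-1/5}$. Lemma 6 then gives $T_u\le p^{-2/5}+2p^{-0.23}\le p^{-1/5}$, so (T2) passes. Lemma 8 handles (T3). The exceptional probabilities sum to at most $7p^{-2}+e^{-cp}\le1/p$. ∎

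*Proof of Theorem 3 (Stopping with a Degree Bound).* At stage $j=1,2,\dots$, put $n=2^j$ and run RISE on $n$ fresh samples. From $n$ further samples form, for each $u$,
$$\mathcal L(\vartheta)=\frac1n\sum_k\Big(\ln\cosh(\vartheta\cdot x^{(k)})-\sigma_u^{(k)}\,\vartheta\cdot x^{(k)}\Big),$$
$$\mathcal C_u=\Big\{\vartheta\in\mathbb R^{p-1}:\ \|\vartheta\|_0\le D,\ \ \mathcal L(\vartheta)\le\mathcal L(\widehat\theta_u)+\tfrac1n\ln(2j^2p^2)\Big\}.$$
Stop if $\|\vartheta-\widehat\theta_u\|_\infty<\alpha/2$ for all $u$ and all $\vartheta\in\mathcal C_u$. In that case threshold the estimate at $\alpha/2$.

*Honesty.* The variable $e^{n(\mathcal L(\theta_u^*)-\mathcal L(\widehat\theta_u))}$ is a ratio of conditional likelihoods and has mean one. By Markov's inequality, $\theta_u^*\notin\mathcal C_u$ has probability at most $1/(2j^2p^2)$. The sum over $u$ and $j$ is less than $1/p$. Outside these events, any answer is correct.

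*Stopping time.* Let $\ell=\min(2D,p-1)$. Consider the first stage with $n\ge K_1\ell\ln(ep/\ell)$, where $K_1$ is a large constant on which $K$ will not depend. Note that $\ell\ln(ep/\ell)\ge\sqrt\ell\ln p$. Fix $u$ and write $|w|_n=\frac1n\sum_k|w\cdot x^{(k)}|$.

We first use the small-ball method [24]. The sets $\{x:|w\cdot x|\ge c_1\}$, with $w$ an $\ell$-sparse unit vector, cut out at most $\binom p\ell\big(2en/(\ell+1)\big)^{2\ell+2}$ subsets of any $2n$ points. For large $K_1$, the Vapnik–Chervonenkis inequality and Lemma 7(a) give, except with probability $p^{-3}$,
$$|w|_n\ge c_2\|w\|\quad\text{for all $\ell$-sparse }w,\qquad c_2=c_1^2/2.\tag{5}$$

Condition on vectors $x^{(k)}$ satisfying (5). The residuals $\xi_k=\sigma_u^{(k)}-\tanh(\theta_u^*\cdot x^{(k)})$ are independent and centered, and each lies in an interval of length $2$. Put
$$\gamma=\frac1n\sum_k\xi_kx^{(k)},\qquad \Phi=\sup\{w\cdot\gamma:\ \|w\|_0\le\ell,\ |w|_n\le1\}.$$
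Hoeffding's lemma gives $\mathbb Ee^{n\gamma_i^2/4}\le\sqrt2$. By Jensen's inequality, the sum of the $\ell$ largest $\gamma_i^2$ has mean at most $4\ell\ln(ep/\ell)/n$. With (5), this gives $\mathbb E\Phi\le K/\sqrt{K_1}$.

As a function of $\xi$, $\Phi$ is convex. Its squared Lipschitz constant is at most $\sqrt\ell/(c_2n)$, because every admissible $w$ has $|w\cdot x^{(k)}|\le\sqrt\ell/c_2$ and $|w|_n\le1$. Concentration for convex Lipschitz functions gives $\Phi\le K/\sqrt{K_1}$, except with probability $p^{-3}$.

Now take $\vartheta\in\mathcal C_u$, so that $w=\vartheta-\theta_u^*$ is $\ell$-sparse. For $|h|\le\beta d$ we have $\operatorname{sech}^2(h+t)\ge e^{-2\beta d}\operatorname{sech}^2t$. Integrating twice and applying Jensen's inequality gives the first step in
$$e^{-2\beta d}\ln\cosh|w|_n-\Phi\,|w|_n\ \le\ \mathcal L(\vartheta)-\mathcal L(\theta_u^*)\ \le\ 2\|\widehat\theta_u-\theta_u^*\|_1+\frac{\ln(2j^2p^2)}n\ \le\ \frac K{\sqrt{K_1}} .$$
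The last step uses Proposition 1(ii).

The function $\ln\cosh t/(1+t)$ is bounded away from zero on $t\ge c_2\alpha/8$. For large $K_1$ we conclude that $|w|_n<c_2\alpha/8$, and hence $\|w\|<\alpha/8$. Also $\|\widehat\theta_u-\theta^*_u\|_1\le\alpha/8$ for large $K_1$. After a union bound over $u$, the procedure stops by this stage except with probability $3p^{-2}$. It has then read at most $4n\le16K_1D\ln(ep/D)$ samples.

*Running time.* For $D=p-1$, the set $\mathcal C_u$ is convex and contains $\widehat\theta_u$. The stopping criterion says that it misses the $2(p-1)$ facets of the cube of radius $\alpha/2$ around $\widehat\theta_u$. It suffices to minimize $\mathcal L$ on each facet to accuracy $1/n$, and to stop when all the resulting lower bounds exceed the threshold. This preserves honesty and adds only $O(1/n)$ to the right side of the last display. Each stage thus consists of $O(p^2)$ convex programs. ∎

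## 4 Conclusions and Path Forward

Interaction screening needs no bound on the degree or the maximum intensity to produce an estimate. We have shown that this property cannot be extended to the decision to stop. A model that is learned from $O(\ln p)$ samples can require $(1+o(1))p$ samples to verify, and this many suffice at every fixed degree and temperature. Prior knowledge of the degree is what avoids this cost: a bound $D$ reduces it to between $(1-o(1))D$ and $O(D\ln(ep/D))$, with no upper bound on the couplings.

The results are asymptotic, and we have not tuned the tests for moderate $p$. Three questions remain open:

1. Can the leading constant $1$ be attained in polynomial time?
2. Is every bounded-degree model as costly to verify as the empty graph? Our lower bound at an individual model uses Condition 1.
3. What is the threshold for the graph when both the minimum and the maximum intensity are known? The impostors of Theorem 1(a) have couplings that grow with $p$.
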